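# Node Labels Cannot Cheaply Encode a Partial Order: Tight Bounds for the Poset Labeling Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the labeling trick extends from node sets to node posets. For a set, one zero-one labeled copy of the graph lets a node-most-expressive graph neural network (GNN) learn a structural representation. Wang, Li, and Zhang (2025) proposed a node labeling intended to do the same for every poset. We show that a valid node labeling exists only when every automorphism of the poset merely permutes twins. The natural repair is to pool several labeled copies, and we determine its exact cost for every poset: the number of automorphisms modulo permutations of twins. For posets with $s$ elements, the worst case is exactly $\lfloor s/2\rfloor!$ copies, and adding $k$-WL node features does not lower it for any fixed $k$. On connected graphs of maximum degree $d\ge3$, the worst case is $\min(d,s)^{\Theta(s)}$. This follows from a trade-off, tight up to a constant in the exponent, between the number of copies and the symmetry of the graph. Finally, a 1-WL-GNN needs all $s!$ copies to match linear-order labeling on an $s$-node set, even if edge labels are allowed.

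## 1 Introduction

GNNs compute one representation per node, while many tasks concern several nodes at once, such as a link, a hyperedge or a motif. Aggregating independently computed node representations cannot separate all non-isomorphic targets (Srinivasan and Ribeiro, 2020). The *labeling trick* removes this obstacle by marking the target nodes before the GNN is applied (Zhang and Chen, 2018; Li et al., 2020; Zhang et al., 2021).

Targets often carry an internal order. Wang, Li, and Zhang (2025) therefore extend the labeling trick to posets. They prove that any labeling that is permutation equivariant and determines the order yields structural representations. As an instance for arbitrary posets, they propose the *Hasse embedding labeling*, which labels each target node by its isomorphism type in the Hasse diagram.

```
graph:    v1 ---- v2 ---- v3 ---- v4        S :  v1 < v2,  v4 < v3
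labels:    1       2       2       1        S':  v1 < v3,  v4 < v2
```
*Figure 1: Two non-isomorphic node posets in a path, with identical Hasse embedding labels.*

Figure 1 shows that this labeling can fail. In $S$ both comparable pairs are edges of the graph, and in $S'$ neither is. Yet the two labeled graphs are identical. The labels record which nodes are lower and which are upper, but not how they are paired. Equivariance prevents us from naming the two pairs, because an automorphism of the poset exchanges them.

We can name the pairs in both possible ways and pool the two results, as Wang, Li, and Zhang do for subset labels. For a general poset, this method gives distinct names to the classes of twins (elements with the same elements above and below them) and pools over all symmetric namings. It looks wasteful, since $s$ labelings, each marking the elements above one element, already determine the order.

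Our main result is that this method is exactly optimal for **every** poset (Theorem 5). We then determine how much can be saved on graphs with limited symmetry. Table 1 summarizes the answers. Each has a lower bound and a matching construction.

| Graphs | Labeled copies for the worst $s$-element poset |
|---|---|
| all graphs | exactly $\lfloor s/2\rfloor!$ |
| connected, maximum degree $d\ge 3$ | $\min(d,s)^{\Theta(s)}$ |
| at most $N$ automorphisms, $\ell=\log(2N)$ | $2^{\Theta(\min\{s\log s,\ \ell\log(2+s/\ell)\})}$ |

*Table 1: The cost of structural poset representations with node labels ($s\ge4$).*

With a node-most-expressive GNN, one copy suffices if the order is written into *edge* labels. Our bounds thus give a factorial separation between edge labels and node labels, the default in the labeling trick. For 1-WL-GNNs we prove a factorial lower bound that edge labels do not avoid, and which already holds for sets (Theorem 13).

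## 2 Preliminaries

This section recalls the setting of Wang, Li, and Zhang (2025) and defines the quantity that governs our bounds. Logarithms have base 2, and all implied constants are absolute.

### 2.1 Poset-Graph Isomorphism

A graph $A$ may have node and edge features. It is *non-attributed* if it is simple, undirected and has no features. A *node poset* $S=(U,\le_S)$ is a nonempty set $U$ of target nodes with a partial order. We write $(S,A)\simeq(S',A')$ if some isomorphism from $A$ to $A'$ carries $S$ to $S'$. We call $S$ a *copy* of an abstract poset $P$ if the two are isomorphic as posets.

**Definition 1.** Two elements of $P$ are **twins** if they have the same elements strictly above them and the same elements strictly below them. Let $T(P)\le \mathrm{Aut}(P)$ be the group of permutations that map every element to a twin. The **symmetry number** of $P$ is
$$\rho(P)=|\mathrm{Aut}(P)|/|T(P)|.$$

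Sets and linear orders have $\rho=1$. The *matching poset* $M_s$ consists of $m=\lfloor s/2\rfloor$ disjoint chains $a_i<b_i$, plus an isolated element if $s$ is odd. It has $\rho(M_s)=m!$. Figure 1 shows two copies of $M_4$.

### 2.2 Structural Representations

A representation is *structural* if it agrees on $(S,A)$ and $(S',A')$ exactly when they are isomorphic. Every GNN gives isomorphic nodes equal outputs. A *node-most-expressive* (NME) GNN also gives non-isomorphic nodes different outputs.

For a labeling $c$, let $A^c$ be $A$ with $c$ appended to its features, and put
$$\mathrm{GNN}(S,A^c)=\mathrm{AGG}\big(\{\!\{\mathrm{GNN}(u,A^c):u\in U\}\!\}\big),$$
where AGG is injective on multisets. If an isomorphism $A^c\to A'^{c'}$ maps $U$ to $U'$, the two values agree for every GNN. The converse holds for an NME GNN when the labels are nonzero exactly on the target nodes. We use both facts throughout.

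## 3 The Limitation of Node Labels for Poset

We first determine when a single node labeling is enough.

**Definition 2** (Wang, Li, and Zhang, 2025). A **poset labeling trick** is a map $(S,A)\mapsto L(S,A)$ such that, for every permutation $\pi$,

1. $L(S,A)=\pi(L(S',A'))$ implies $S=\pi(S')$;
2. $S=\pi(S')$ and $A=\pi(A')$ imply $L(S,A)=\pi(L(S',A'))$.

**Theorem 3.** *For the copies of a poset $P$, the following are equivalent.*

*(a) Some poset labeling trick uses node labels only.*

*(b) The Hasse embedding labeling is a poset labeling trick.*

*(c) $\rho(P)=1$.*

All proofs are in Appendix A. Theorem 3 corrects the statement in Section 5.1 of Wang, Li, and Zhang (2025) that the Hasse embedding labeling always satisfies Definition 2. Their expressivity theorem assumes a valid labeling and is unaffected. So are their examples of directed links, linear orders and nearly linear orders, which have $\rho=1$.

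## 4 Pooled Labeling Trick for Poset

### 4.1 Definition of Pooled Labeling Trick

A *labeling* of $P$ maps its elements to an arbitrary label set. Permutations act on labelings by $\pi c=c\circ\pi^{-1}$.

**Definition 4.** A **bag** for $P$ is a finite nonempty multiset $F$ of labelings that is invariant under $\mathrm{Aut}(P)$. For a copy $S$ of $P$ in a graph $A$, obtain $F(S)$ by transporting $F$ along an isomorphism $P\to S$ and labeling all other nodes $0$. The pooled representation is
$$\Gamma_F(S,A)=\mathrm{AGG}\big(\{\!\{\mathrm{GNN}(S,A^c):c\in F(S)\}\!\}\big).$$
The bag is **structural** on a class of graphs if, with an NME GNN, $\Gamma_F$ is structural for the copies of $P$ in those graphs.

Invariance of $F$ says precisely that $F(S)$ does not depend on the chosen isomorphism, so it is the equivariance requirement of Definition 2. The size $|F|$ is the number of GNN runs per query. Zero-one labeling, Hasse embedding labeling and zero-one subset pooling are all bags. Fixing $P$ loses nothing, because its isomorphism type can be appended to the labels.

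### 4.2 Expressivity and Cost

**Theorem 5.** *For every poset $P$, the smallest bag that is structural on all graphs has size exactly $\rho(P)$. Moreover, if $\rho(P)>1$, there are a connected non-attributed graph $A$ and copies $S,S'$ of $P$ with $(S,A)\not\simeq(S',A)$ such that*
$$\Gamma_F(S,A)=\Gamma_F(S',A)$$
*for every GNN and every bag $F$ with $|F|<\rho(P)$.*

**Theorem 6.** *The maximum of $\rho(P)$ over posets with $s$ elements is $\lfloor s/2\rfloor!$.*

A small bag may determine the order and still fail. The GNN sees each labeled copy only up to an automorphism of the graph, so pooling loses the alignment between copies. To exploit this, we group the twin classes into *cells* according to their size and the elements above them. We then build a graph whose automorphisms permute the classes within cells, subject to even total parity. Every labeling in a small bag treats two classes of some cell alike, and so cannot detect an odd permutation of the order.

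### 4.3 Labels That Depend on the Graph

One pair in Theorem 5 defeats all small bags, so choosing the bag to suit the graph does not help. Labels such as distance encodings depend on the graph and the target jointly. No lower bound can allow arbitrary joint dependence, since a label could then simply state the isomorphism type of $(S,A)$. We can, however, allow everything computed by a fixed level of the Weisfeiler-Lehman hierarchy.

For $c\in F(S)$, add to $A$ the labeling $c$, the indicator of $U$, and the order as an edge feature. Run $k$-WL to convergence, and label **every** node $x$ with the color of $(x,\dots,x)$. Define $\Gamma_F^k$ like $\Gamma_F$, with these node labelings in place of the labelings $c$.

**Theorem 7.** *For all $k\ge2$ and $s\ge4$, there are graphs $A,A'$ sharing a copy $S$ of $M_s$ such that $(S,A)\not\simeq(S,A')$, but $\Gamma^k_F(S,A)=\Gamma^k_F(S,A')$ for every GNN and every bag with $|F|<\lfloor s/2\rfloor!$.*

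## 5 Pooled Labeling Trick for Graphs with Limited Symmetry

The hard graphs of Theorem 5 are highly symmetric. We now show that cheaper bags exist when the symmetry is bounded, and determine how cheap they can be.

### 5.1 Moment Bag Design

For a vector $\alpha\in\mathbb N^U$ of nonnegative integers, let $\mathrm{cone}(\alpha)=\prod_u(\alpha_u+1)$. For a relation $Q\subseteq U\times U$, define
$$w(Q;\alpha,\beta)=\text{the coefficient of }x^\beta\text{ in }\prod_{u\in U}\Big(\sum_{v:(u,v)\in Q}x_v\Big)^{\alpha_u}.$$
This counts the ways in which each $u$ can send $\alpha_u$ distinguishable tokens along $Q$ so that each $v$ receives $\beta_v$ tokens.

**Definition 8.** The **moment bag** $F_N$ of $P=(U,\le)$ contains one labeling
$$u\mapsto\big(\alpha_u,\ \beta_u,\ w(\le;\alpha,\beta)\big)$$
for each pair $(\alpha,\beta)$ with $\mathrm{cone}(\alpha)\le 2N$ and $\mathrm{cone}(\beta)\le(2N)^2$. Every triple counts as a nonzero label.

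This is a bag because $w(\pi Q;\pi\alpha,\pi\beta)=w(Q;\alpha,\beta)$.

**Proposition 9.** *Let $\ell=\log(2N)$. Then $|F_N|\le\big(8(4+s/\ell)\big)^{3\ell}$. With an NME GNN, $\Gamma_{F_N}$ is structural on all pairs $(S,A)$ for which the automorphisms of $A$ that preserve $U$ induce at most $N$ permutations of $U$.*

### 5.2 Complexity

The next proposition supplies the matching lower bounds.

**Proposition 10.** *Let $t\ge2$, $r\ge1$ and $rt\le m=\lfloor s/2\rfloor$. There is a connected non-attributed graph with $O(s\cdot t!)$ nodes, maximum degree at most $t+1$ and exactly $(t!)^r/2$ automorphisms, on which every structural bag for $M_s$ has size at least $(t!)^r$. If $t=2$, the size is at least $\binom mr$.*

In particular, exponentially many copies are needed already on graphs with $O(s)$ nodes and maximum degree 3.

**Theorem 11.** *Let $s\ge4$, $N\ge1$ and $\ell=\log(2N)$. On graphs with at most $N$ automorphisms, the smallest structural bag for the worst $s$-element poset has size*
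$$2^{\Theta(\min\{s\log s,\ \ell\log(2+s/\ell)\})}.$$

**Theorem 12.** *Let $s\ge4$ and $d\ge3$. On connected graphs of maximum degree at most $d$, the smallest structural bag for the worst $s$-element poset has size $\min(d,s)^{\Theta(s)}$.*

Neither upper bound depends on the number of nodes in the graph.

## 6 Comparison between Set and Linear Order Labeling for 1-WL-GNNs

Twins cost nothing for an NME GNN, but they do for a 1-WL-GNN. Wang, Li, and Zhang (2025) show that pooling single-node labels can separate sets that zero-one labeling cannot. The strongest node labelings are the injective ones, and the orbit of one of them is a bag of size $|\mathrm{Aut}(P)|$. For a set, this bag pools the linear-order labeling over all $s!$ orders. No smaller bag can replace it.

**Theorem 13.** *For every poset $P$ with at least two elements, there are graphs $A,A'$ sharing a copy $S$ of $P$ with the following properties.*

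1. *With the orbit of an injective labeling as the bag, a 7-layer 1-WL-GNN distinguishes $(S,A)$ from $(S,A')$.*
2. *With any bag of size less than $|\mathrm{Aut}(P)|$, no 1-WL-GNN of any depth distinguishes them. This remains true if the labelings also assign edge labels to pairs of target nodes.*

For sets with $s\ge4$, it follows that pooling all $2^s$ subset zero-one labelings still misses pairs that ordered labels separate.

## 7 Related work

Srinivasan and Ribeiro (2020) formalized structural representations of node sets. Zhang et al. (2021) showed that the labeling trick attains them, unifying SEAL (Zhang and Chen, 2018) and distance encoding (Li et al., 2020). Lachi et al. (2025) compare such methods for links. The poset and subset versions are due to Wang, Li, and Zhang (2025). Their proof that non-isomorphic Hasse nodes need different labels uses a transposition argument, which we reuse in Theorem 3. We know of no earlier lower bound on the number of labeled copies that a poset requires.

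The closest result is that of Black et al. (2024). They show that converting a pairwise positional encoding into a node encoding with a second-order equivariant network can lose distinguishing power on graphs with features. Their example concerns one encoding, whereas we determine how many pooled encodings undo the loss.

Relational pooling (Murphy et al., 2019), its analysis through $k,l$-WL (Zhou et al., 2023), and frame averaging (Puny et al., 2022) all pool over orderings. Dym et al. (2024) prove lower bounds on frames that preserve continuity. A frame consists of group elements, so it is automatically at least as large as the stabilizer of its input. Our labelings may be coarse and have small orbits, and ruling them out requires a hard graph.

Our parity gadgets follow Cai et al. (1992), and we remove their features in the manner of Frucht (1949). Proposition 9 is related to the reconstruction bounds of Müller (1977) and Alon et al. (1989). Their method would label $O(\ell)$ comparable pairs and use $s^{O(\ell)}$ copies, which is too many for Theorem 12. We use instead a lemma on monomials of small cone size from polynomial identity testing (see Forbes et al., 2018), and apply it twice.

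## 8 Conclusions

One node labeling extends the labeling trick to a poset exactly when $\rho(P)=1$. In general, $\rho(P)$ labeled copies are necessary and sufficient, and the savings on graphs of bounded degree or bounded symmetry are determined up to a constant in the exponent. For targets with symmetric internal structure, this favors supplying the order through edge labels.

We have not determined the cost on graphs with only $\mathrm{poly}(s)$ nodes. Proposition 10, with the largest $t$ such that $t!\le s$, gives a lower bound of $(\log s)^{\Omega(s)}$ on graphs with $O(s^2)$ nodes. Our upper bound there remains $\lfloor s/2\rfloor!$.

## Appendix A. Proofs

### A.1 Proof of Theorem 3

(b) implies (a) trivially.

Assume (a), and place $P$ on the nodes of an edgeless graph. By property 2, the labels are constant on each orbit of $\mathrm{Aut}(P)$. A transposition within an orbit therefore preserves the labels, and by property 1 it is an automorphism of $P$. Hence each orbit consists of twins, and $\mathrm{Aut}(P)=T(P)$.

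Assume (c), so that the orbits are the twin classes. Property 2 is clear. Suppose $\pi$ carries the Hasse labels of $S'$ to those of $S$. Then $\pi(U')=U$, because exactly the target nodes have nonzero labels. For any poset isomorphism $\varphi:S\to S'$, the map $\pi\varphi$ preserves every twin class of $S$ and is thus an automorphism. Therefore $\pi(S')=S$. ∎

### A.2 Two Graph Constructions

**Lemma 14.** *Let $W$ be partitioned into cells $W_1,\dots,W_r$ of size at most $t$, at least one of which has two or more elements. There is a connected digraph $D\supseteq W$ with five edge colors and $O(|W|\,t!)$ nodes and edges, such that:*

1. *each node meets at most $t$ edges of each color and direction;*
2. *restriction to $W$ is an isomorphism from $\mathrm{Aut}(D)$ onto the group of even permutations of $W$ that preserve every cell.*

*Proof.* Fix a reference ordering of each cell. Besides $W$, there are two kinds of nodes.

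- *Sequence nodes* $(i,q,\varepsilon)$, where $q$ is a possibly empty sequence of distinct elements of $W_i$ and $\varepsilon\in\mathbb Z_2$. If $q$ lists all of $W_i$, we keep only the node in which $\varepsilon$ is the parity of $q$. The nodes $(i,\emptyset,\varepsilon)$ are called *roots*.
- *Chain nodes* $[i,x,y]$ with $1\le i\le r$ and $x,y\in\mathbb Z_2$, where $x=0$ if $i=1$ and $y=0$ if $i=r$.

The five edge colors are:

- $(i,q,\varepsilon)\to(i,q\text{ without its last entry},\varepsilon)$ for $|q|\ge1$;
- $(i,q,\varepsilon)\to(i,q\text{ without its first entry},\varepsilon)$ for $|q|\ge2$;
- $(i,(v),\varepsilon)\to v$ for $v\in W_i$;
- $[i,x,y]\to(i,\emptyset,x+y)$;
- $[i,x,y]\to[i+1,y,z]$.

The size bound and property 1 are immediate. Every node is connected to a root, and the two roots of a cell of size at least two are connected through any of its elements. The chain nodes connect these to all other roots. So $D$ is connected.

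Let $\phi$ be an automorphism. It preserves the kinds of nodes. It also preserves the index $i$, because the longest directed path of chain nodes ending at $[i,x,y]$ has $i$ nodes. Thus $\phi$ induces a permutation $\sigma_i$ of $W_i$ and shifts the two roots of cell $i$ by some $\delta_i\in\mathbb Z_2$.

A non-root sequence node is determined by its colored out-neighbors. Induction on $|q|$ gives
$$\phi(i,q,\varepsilon)=(i,\sigma_iq,\varepsilon+\delta_i).$$
The full sequences force $\delta_i$ to be the parity of $\sigma_i$. The path $[1,0,0],\dots,[r,0,0]$ is mapped to a path with nodes $[i,y_{i-1},y_i]$, where $y_0=y_r=0$ and $y_{i-1}+y_i=\delta_i$. Hence $\sum_i\delta_i=0$.

Conversely, if the parities $\delta_i$ sum to zero, the displayed map extends to an automorphism by
$$[i,x,y]\mapsto\Big[i,\ x+\sum_{j<i}\delta_j,\ y+\sum_{j\le i}\delta_j\Big].$$
The extension is unique, because a chain node is determined by its root together with, for $i>1$, any one of its predecessors. ∎

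**Lemma 15.** *Let $D$ be a connected digraph with at most six edge colors, in which each node meets at most $t\ge2$ edges of each color and direction. There is a connected non-attributed graph $A\supseteq V(D)$, of maximum degree at most $t+1$ and size linear in that of $D$, such that restriction to $V(D)$ is an isomorphism $\mathrm{Aut}(A)\to\mathrm{Aut}(D)$.*

*Proof.* Number the twelve (color, direction) types of edge ends. For each node $v$, add a path $v,v_1,\dots,v_{12}$ and a neighbor $v_j'$ of each $v_j$. Move every edge end of type $j$ from $v$ to $v'_j$. Give $v,v_j,v'_j$ the node colors $1,\ 1+j,\ 13+j$, and forget edge colors and directions. This node-colored graph has the same automorphisms as $D$ and maximum degree at most $t+1$.

Now subdivide every edge twice, which leaves no triangles. Each subdivision node has one old neighbor, say of color $h$. Attach to the subdivision node a path of length $h$ ending at a corner of a new triangle, and attach a leaf to a second corner. Then forget the node colors. All new nodes have degree at most 3.

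An automorphism permutes the new triangles and preserves the roles of their three corners. Following the path from a triangle to the next node of degree 3 recovers the subdivision node and $h$. So every automorphism restricts to an automorphism of the colored graph, and each of those extends uniquely. ∎

### A.3 Proof of Theorem 5

Call the twin classes *blocks*. The strict order between two elements depends only on their blocks.

**Upper bound.** Let $c_0$ be constant on blocks, with distinct nonzero labels on distinct blocks. Its stabilizer in $\mathrm{Aut}(P)$ is $T(P)$, so its orbit $F$ has size $\rho(P)$. For every $c\in F(S)$, we have $u<_Sv$ exactly when the block that $c_0$ labels $c(u)$ is below the block that $c_0$ labels $c(v)$.

If $\Gamma_F(S,A)=\Gamma_F(S',A')$, then $A^c$ and $A'^{c'}$ are isomorphic for some $c\in F(S)$ and $c'\in F(S')$. The isomorphism preserves labels, and therefore the order.

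**Lower bound.** Assume $\rho(P)>1$. Put two blocks in the same *cell* if they have the same size and the same strict up-set.

**Lemma 16.** *Every $\gamma\in\mathrm{Aut}(P)\setminus T(P)$ maps (i) some block to a different block of the same cell, and (ii) some block to a different cell.*

*Proof.* For (i), take a block $B$ that is maximal among those moved by $\gamma$. All blocks above $B$ are fixed, so $B$ and $\gamma B$ have the same strict up-set. They also have the same size.

For (ii), take $B$ minimal among the moved blocks. Then $B$ and $\gamma B$ have the same strict down-set. They are different twin classes, so their strict up-sets differ. ∎

By (i), some cell contains two blocks. Apply Lemma 14 to the set of blocks, with these cells. Add the elements $U$ of $P$ as new nodes, each joined to its block by an edge of a sixth color, and apply Lemma 15. The automorphisms of the resulting graph $A$ preserve $U$. They induce on it the group
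$$K=\{\text{permutations of }U\text{ that permute the blocks evenly and preserve every cell}\}.$$

Let $\tau$ exchange two blocks of one cell and fix all other elements. Put $S=P$ and $S'=\tau(P)$. If $kS=S'$ for some $k\in K$, then $\tau^{-1}k$ is an automorphism of $P$ that preserves every cell. It is odd on the blocks, so it lies outside $T(P)$. This contradicts (ii). Hence $(S,A)\not\simeq(S',A)$.

Let $|F|<\rho(P)$ and $c\in F$. The stabilizer of $c$ in $\mathrm{Aut}(P)$ has index less than $\rho(P)$, so it contains some $\gamma\notin T(P)$. By (i), $\gamma$ restricts to a label-preserving bijection between two different blocks of one cell. Let $\eta$ exchange these blocks by that bijection and its inverse, and fix everything else. Then
$$\eta c=c,\qquad \tau\eta\in K,\qquad (\tau\eta)c=\tau c.$$
Thus $\mathrm{GNN}(S,A^c)=\mathrm{GNN}(S',A^{\tau c})$. Since $F(S')=\tau F(S)$, the pooled representations agree. ∎

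### A.4 Proof of Theorem 6

The poset $M_s$ attains the value. For the upper bound, collapse each twin class to one element. The result has no twins, and $\mathrm{Aut}(P)/T(P)$ embeds in its automorphism group. So we may assume that $P$ has no twins. Put $G=\mathrm{Aut}(P)$ and $m=\lfloor s/2\rfloor$. The orbits $O_1,\dots,O_q$ of $G$ are antichains.

Suppose some orbit has more than $s/2$ elements. An automorphism that fixes everything outside this orbit maps each element to a twin, so it is the identity. Hence $|G|\le m!$.

Otherwise, every orbit has at most $m$ elements. Let $G^\uparrow$ be the group of all permutations that map each element to one in the same orbit with the same strict up-set. Define $G^\downarrow$ in the same way with down-sets. As there are no twins, $G^\uparrow\cap G^\downarrow$ is trivial.

Order the orbits so that everything above an element lies in earlier orbits. Sorting by the length of the longest upward chain achieves this. If $\gamma,\gamma'\in G$ agree on the orbits before $O_j$, then $\gamma^{-1}\gamma'$ maps each element of $O_j$ to one with the same strict up-set. Counting the choices orbit by orbit gives $|G|\le|G^\uparrow|$. Symmetrically, $|G|\le|G^\downarrow|$. Therefore
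$$|G|^2\le|G^\uparrow|\,|G^\downarrow|=|G^\uparrow G^\downarrow|\le\prod_j|O_j|!\le(m!)^2.$$
The last step uses log-convexity of the factorial, since the orbit sizes are at most $m$ and sum to at most $2m+1$. ∎

### A.5 Proof of Theorem 7

**The Cai-Fürer-Immerman graphs.** Let $H$ be a large square grid. For each edge $e$ of $H$, the graph $X$ has two nodes $e_0,e_1$ of color $e$. For each vertex $v$, it has a node $(v,f)$ of color $v$ for every $f\in\mathbb Z_2^{E(v)}$ of even sum, where $E(v)$ is the set of edges at $v$. This node is adjacent to $e_{f(e)}$ for each $e\in E(v)$. Fix an edge $e^*=pq$ of $H$. Define $X'$ like $X$, but with odd sums at $q$.

The graphs $X$ and $X'$ are not isomorphic. If $H$ is large enough, Duplicator nevertheless wins the bijective $(k+1)$-pebble game on them (Cai et al., 1992; Dawar and Richerby, 2007). On any pair of graphs, the first bijection of such a winning strategy preserves the stable $k$-WL colors of nodes (Cai et al., 1992; Hella, 1996).

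Flipping the edges of a cycle of $H$ gives an automorphism of both $X$ and $X'$. Any two edges at a vertex of $H$ lie on a common cycle, so these automorphisms generate a group that is transitive on each color class.

**Construction.** Let $Z$ contain the elements of $M_s$. Add a node for each ordering of the $a_i$ and for each ordering of the $b_i$, joined to its $j$-th entry by an edge of color $j$. Add nodes $z^a_\varepsilon$ and $z^b_\varepsilon$ for $\varepsilon\in\mathbb Z_2$, adjacent to the orderings of parity $\varepsilon$ on the respective side. Node features record the kind and side of each node, but not its index or parity.

Obtain $A$ from $X$ by replacing $e^*_0,e^*_1$ with $Z$. Join $(p,f)$ to $z^a_{f(e^*)}$ and $(q,f)$ to $z^b_{f(e^*)}$. Obtain $A'$ from $X'$ in the same way, and let $S=M_s$.

An isomorphism $(S,A)\to(S,A')$ would apply the same permutation to the $a_i$ and the $b_i$. It would thus swap both pairs $z^a,z^b$ or neither, and would induce an isomorphism $X\to X'$. So none exists.

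**Indistinguishability.** Let $|F|<m!$ and $c\in F$. The stabilizer of $c$ is nontrivial, so $c(a_i)=c(a_j)$ and $c(b_i)=c(b_j)$ for some $i\ne j$. Exchanging $i$ and $j$ on both sides gives an automorphism $\eta$ of $Z$. It preserves $c$ and the order, and it swaps both pairs $z^a,z^b$. Thus $\eta$ can play the role of flipping $e^*$.

Let $L,L'$ be the $k$-WL node labelings of Section 4.3 for $A,A'$ and this $c$. The cycle automorphisms lift to both graphs, with $\eta$ used whenever the cycle contains $e^*$. Hence $L$ and $L'$ are $\eta$-invariant on $Z$ and constant on each color class outside $Z$.

Duplicator's strategy lifts as well. She treats a pebble on $Z$ as a pebble on $e_0^*$. She extends her bijection to $Z$ by the identity if it fixes $e_0^*$, and by $\eta$ otherwise. All pebbles on $Z$ are then mapped by the same automorphism of $Z$, and adjacencies between $Z$ and the rest are preserved. It follows that $L$ and $L'$ agree on $Z$ and take equal values on corresponding color classes outside $Z$.

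Finally, let $\theta$ act as $\eta$ on the $b$-side of $Z$, flip $f(e^*)$ in every node $(q,f)$, and fix all other nodes. This is a graph isomorphism $A\to A'$ that preserves $U$ and carries $L$ to $L'$. Each $c$ therefore contributes the same value to both pooled representations. ∎

### A.6 Proof of Proposition 9

The first lemma is known (see Forbes et al., 2018). We include its short proof.

**Lemma 17.** *Let $f\neq0$ be a formal power series over a field of characteristic zero. If $f$ and its partial derivatives of all orders span a space of dimension at most $M$, then $f$ contains a monomial $x^\beta$ with $\mathrm{cone}(\beta)\le M$.*

*Proof.* Let $x^\beta$ be the least monomial of $f$ in graded lexicographic order. For each $\gamma\le\beta$ coordinatewise, the least monomial of $\partial^\gamma f$ is $x^{\beta-\gamma}$. These $\mathrm{cone}(\beta)$ derivatives have distinct least monomials, so they are linearly independent. ∎

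**Lemma 18.** *Let $\mu$ be a nonzero rational-valued function on the relations on $U$, supported on at most $M$ relations. There are $\alpha,\beta$ with $\mathrm{cone}(\alpha)\le M$ and $\mathrm{cone}(\beta)\le M^2$ such that $\sum_Q\mu(Q)\,w(Q;\alpha,\beta)\ne0$.*

*Proof.* Put
$$\lambda_u(Q)=\sum_{v:(u,v)\in Q}x_v,\qquad g_\alpha=\sum_Q\mu(Q)\prod_u\lambda_u(Q)^{\alpha_u}.$$
Distinct relations give distinct points $(\lambda_u(Q))_u$ over the field $\mathbb Q(x)$. By interpolation, some polynomial is nonzero at exactly one point of the support. So not all $g_\alpha$ vanish, and the series
$$f(y)=\sum_Q\mu(Q)\exp\Big(\sum_u y_u\lambda_u(Q)\Big)=\sum_\alpha g_\alpha\frac{y^\alpha}{\alpha!}$$
is nonzero. Its derivatives in $y$ lie in the $\mathbb Q(x)$-span of at most $M$ exponentials. Lemma 17 gives $\alpha$ with $g_\alpha\ne0$ and $\mathrm{cone}(\alpha)\le M$.

Now view $g_\alpha$ as a polynomial in $x$ over $\mathbb Q$. The $\lambda_u(Q)$ are linear forms. So every derivative of $g_\alpha$ lies in the span of the products $\prod_u\lambda_u(Q)^{\gamma_u}$ with $\mu(Q)\ne0$ and $\gamma\le\alpha$. There are at most $M\cdot\mathrm{cone}(\alpha)\le M^2$ of these. Lemma 17 gives a monomial $x^\beta$ of $g_\alpha$ with $\mathrm{cone}(\beta)\le M^2$, and its coefficient is the required sum. ∎

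**Expressivity.** Suppose $\Gamma_{F_N}(S,A)=\Gamma_{F_N}(S',A')$. Some pair of labeled copies is isomorphic, so we may assume $A=A'$ and $U=U'$. Let $R,R'$ be the two orders. Let $K$ be the group induced on $U$ by the automorphisms that preserve $U$, so $|K|\le N$. Equality of the representations says that the multisets $F_N(S)$ and $F_N(S')$ agree modulo $K$.

Fix $(\alpha,\beta)$ as in Definition 8. Sum the third coordinate over the labelings whose first two coordinates lie in the $K$-orbit of $(\alpha,\beta)$. The result is the same for $S$ and $S'$. Multiplying by the order of the stabilizer of $(\alpha,\beta)$ in $K$ gives
$$\sum_{k\in K}w(kR;\alpha,\beta)=\sum_{k\in K}w(kR';\alpha,\beta).$$
The function $\mu=\sum_{k\in K}(\mathbf 1_{kR}-\mathbf 1_{kR'})$ is supported on at most $2N$ relations, so Lemma 18 forces $\mu=0$. Hence $R'=kR$ for some $k\in K$, and $(S,A)\simeq(S',A)$. The converse is invariance.

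**Size.** Put $\sigma=\log(4+s/\ell)\ge2$. The Riemann zeta function satisfies
$$\zeta(\sigma)\le1+2^{-\sigma}+\int_2^\infty x^{-\sigma}dx\le1+3\cdot2^{-\sigma},$$
so $\zeta(\sigma)^s\le e^{3\ell}$. Therefore
$$\#\{\alpha:\mathrm{cone}(\alpha)\le M\}\le\sum_\alpha\Big(\frac{M}{\mathrm{cone}(\alpha)}\Big)^\sigma=M^\sigma\zeta(\sigma)^s\le M^\sigma e^{3\ell}.$$
Using this with $M=2^\ell$ and $M=2^{2\ell}$ gives $|F_N|\le\big(e^2(4+s/\ell)\big)^{3\ell}$, and $e^2<8$. ∎

### A.7 Proof of Proposition 10

Apply Lemmas 14 and 15 to the elements of $M_s$. As cells, take $r$ disjoint sets of $t$ upper elements $b_i$, and make every other element a singleton. The resulting graph $A$ has the stated size, degree and number of automorphisms.

Let $\tau$ be a transposition inside a cell, and put $S=M_s$ and $S'=\tau S$. An automorphism carrying $S$ to $S'$ fixes every $a_i$, so it must equal $\tau$ on $U$. This is impossible because $\tau$ is odd. Hence $(S,A)\not\simeq(S',A)$.

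If a labeling $c$ repeats a label inside a cell, it is fixed by a transposition $\eta$ in that cell. Then $\tau\eta$ extends to an automorphism of $A$ that carries $c$ to $\tau c$. A structural bag must therefore contain a labeling $c$ that is injective on every cell.

The bag also contains all images of $c$ under permutations of the $m$ chains. Permuting within cells already gives $(t!)^r$ distinct labelings.

For $t=2$, let $m_1,m_2,\dots$ be the multiplicities of the labels of $c$ on the $b_i$. Each is at most $m-r$, so this vector is majorized by $(m-r,r)$. The number of images is then at least $m!/\prod_jm_j!\ge\binom mr$. ∎

### A.8 Proof of Theorem 11 and Theorem 12

For $2\le t\le m$, put $g(t)=\lfloor m/t\rfloor\log t!$. Then $g(t)=\Theta(m\log t)$ uniformly in $t$.

**Theorem 11.** The upper bound follows from Theorems 5 and 6 and Proposition 9. For the lower bound we apply Proposition 10 in two cases.

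If $\ell\le m/2$, take $t=2$ and $r=\lfloor\ell\rfloor\ge\ell/2$. The graph has $2^{r-1}\le N$ automorphisms. Since $s\le 5m/2$ and $m/\ell\ge2$, we have $2+s/\ell\le(m/\ell)^3$. Thus
$$\log\binom mr\ge\frac\ell2\log\frac m\ell\ge\frac\ell6\log(2+s/\ell).$$

If $\ell>m/2$, then $\log(2+s/\ell)<3$ and $g(2)\le\ell$. Take the largest $t\le m$ with $g(t)\le\ell$, and $r=\lfloor m/t\rfloor$. The graph has $2^{g(t)-1}\le N$ automorphisms and requires $2^{g(t)}$ labelings. If $t=m$, then $g(t)=\Omega(s\log s)$. Otherwise $\ell<g(t+1)=O(g(t))$.

**Theorem 12.** For the lower bound, take $t=\min(d-1,m)$ and $r=\lfloor m/t\rfloor$ in Proposition 10. For $d\ge s$, the upper bound follows from Theorems 5 and 6.

For $d<s$, put $d'=\max(d,4)$. We use the following result of Maróti (2002): for $d'\ge4$, a permutation group of degree $s$ with no alternating composition factor of degree greater than $d'$ has order at most $(d'!)^{(s-1)/(d'-1)}$. This is at most $d'^{\,s-1}$.

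Let $K$ be the group induced on $U$, and fix $u\in U$. As in Luks (1982), the pointwise stabilizers of the balls around $u$ form a normal series of the stabilizer $\mathrm{Aut}(A)_u$. Each factor embeds in a product of symmetric groups of degree at most $d$, by acting on the neighborhoods of the fixed nodes.

The stabilizer $K_u$ is a quotient of a subgroup of $\mathrm{Aut}(A)_u$. Its composition factors therefore have order at most $d!$, so Maróti's bound applies and $|K|\le s\,d'^{\,s-1}$. Proposition 9 with $N=s\,d'^{\,s-1}$ has $s\le\ell=O(s\log d)$. It gives a structural bag of size at most $40^{3\ell}=d^{O(s)}$. ∎

### A.9 Proof of Theorem 13

Start with the elements $U$ of $P$. Add a node for each ordering of $U$, joined to its $j$-th entry by an edge of color $j$. Add nodes $z_\varepsilon,y_\varepsilon,x_\varepsilon$ for $\varepsilon\in\mathbb Z_2$. Join $z_\varepsilon$ to the orderings of parity $\varepsilon$, and add the edges $z_\varepsilon y_\varepsilon$ and $y_\varepsilon x_\varepsilon$. Finally, add the edges $x_\varepsilon z_\varepsilon$ in $A$ and $x_\varepsilon z_{\varepsilon+1}$ in $A'$. Node features record only the five kinds of nodes.

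**Part 1.** Under an injective labeling, all orderings have distinct colors after one round, and $z_0,z_1$ have distinct colors after two. After four rounds, each $x$-node knows the round-two colors of its own $z$-neighbor and of the $z$-neighbor of its $y$-neighbor. These colors are equal in $A$ and different in $A'$. Three more rounds pass this information to every target node.

**Part 2.** Each labeling $c$ in a bag of size less than $|\mathrm{Aut}(P)|$ is fixed, together with its edge labels, by some automorphism $\gamma\ne1$ of $P$. Let $Y$ be the product of the symmetric groups on the cycles of $\gamma$. Partition the nodes into the cycles of $\gamma$ on $U$, the $Y$-orbits of orderings, and the three pairs $z,y,x$.

Features and node labels are constant on each class. We claim that the number of edges of each label from a node to a class depends only on the class of the node.

- Among target nodes, this holds because $\gamma$ preserves $c$.
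- Between target nodes and orderings, it holds because both kinds of classes are $Y$-orbits.
- Between orderings and the pair $z$, it holds because $Y$ contains a transposition, so each orbit has equally many even and odd orderings.
- Each node in one of the three pairs has exactly one neighbor in each of the other two.

All these numbers are the same in $A^c$ and $A'^c$. By induction on the round, 1-WL gives all nodes of a class the same color, and this color is the same in both graphs. The pooled representations therefore agree. ∎
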